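# On the Cost of Specializing Neural Modules by Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

A network whose modules are allocated by hand can generalize from far fewer examples than the rank of its task. Jarvis et al. (2023) proposed sparsity as a possible task-agnostic substitute for this allocation. We determine how large such a substitute must be when the task is an unknown, uniformly random permutation of $n$ binary features. We consider layered linear and ReLU networks of fixed depth with arbitrary fixed wiring, trained to a global minimum with weight decay on the weights but not the biases. Suppose that the wiring contains the perfectly partitioned network. We prove that, with $n^{o(1)}$ examples, training nevertheless gives essentially the squared error of the zero predictor unless there are $n^{2-o(1)}$ hidden neurons. This is tight: a private module for every input-output pair gives zero error from $O(\log n)$ examples. For linear networks with one hidden layer of $H$ neurons, where $n\log_2 n\le H\le n^2$, the best such wiring passes from this failure to exact recovery at $n/\sqrt H$ examples, up to logarithmic factors.

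## 1 Introduction

A learner who knows that a task splits into independent parts can study each part separately. The data required then depends on the size of one part rather than on the whole. Usually, however, the learner is not told what the parts are.

Jarvis et al. (2023) made the first point precise by defining systematicity as the use of lower-rank sub-structure. Among the linear architectures they analyse, only the one partitioned exactly along this sub-structure is systematic. They close by asking for an inductive bias which needs no knowledge of the task, and suggest sparsity.

There is a natural candidate. Switching networks of constant depth can connect $n$ inputs to $n$ outputs in every order with $n^{1+\eta}$ edges, for any $\eta>0$ (Pippenger & Yao, 1982). If a neuron is placed on each edge, weight decay becomes an $\ell_1$ penalty on the edges. One might hope that training then selects the correct partition from the many which the network contains.

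In this work we show that it does not, and that no other wiring of fixed depth and $n^{2-\Omega(1)}$ neurons does so from $n^{o(1)}$ examples. Our results concern global minima under weight decay, for a random permutation of $n$ features and $m\ge\log n$ examples. The lower bounds assume that the wiring contains the partitioned solution. In particular:

- We show that linear and ReLU networks of fixed depth $L$ fail almost completely unless their first hidden layer has $\Omega(n^2/m^{20L})$ neurons, however large the later layers are.
- We show that they also fail unless their hidden widths satisfy $H_1\cdots H_{L-1}=\Omega((n/m)^L)$.
- We show that width $n^2$ gives exact recovery from $O(\log n)$ examples, so the exponent $2$ is optimal at every depth.
- We give linear architectures which attain the second bound up to logarithmic factors. Recovery is exact at depth two. At greater depth it is approximate and holds on all but a small fraction of the modes.

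## 2 Background

Later work has studied how specialization depends on initialization (Jarvis et al., 2025) and how memorization distorts compositional generalization in kernel models (Lippl & Stachenfeld, 2025). Experiments indicate that specialization requires extreme sparsity (Béna & Goodman, 2025) and depends on which connections are kept (Do et al., 2026).

The closest lower bounds known to us rest on rotation invariance (Ng, 2004). Warmuth et al. (2021) prove that gradient descent needs $\Omega(n)$ examples to copy one of $n$ features when the input layer is fully connected and its initialization is rotation invariant. They contrast this with the "spindly" network, which gives each input a private path to the output and needs only logarithmically many examples. Such networks have an $\ell_1$ bias (Woodworth et al., 2020). Sparse wiring therefore escapes those bounds. Ours apply to every wiring which contains the partitioned solution, for weight decay minima rather than gradient trajectories. They show that, at fixed depth, $n$ outputs cannot substantially share the cost of $n$ spindly networks.

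Weight decay in deep networks favours low rank, and the connectivity shapes this bias (Dai et al., 2021; Jacot, 2023). Butterfly networks represent permutations compactly and have been trained to find them (Dao et al., 2020). Our question is when containing the right permutation leads to learning it.

## 3 A Space of Datasets with Hidden Sub-structure

We use the compositional block of the datasets of Jarvis et al. (2023), with the permuted outputs of their Appendix C. The input $x$ is uniform on $\{-1,1\}^n$. The output is $y=Px$, where $y_j=x_{\pi(j)}$ for a uniformly random permutation $\pi$. The task has rank $n$, but it consists of $n$ sub-structures of rank one.

The training matrix $X\in\{-1,1\}^{n\times m}$ has independent uniform columns and is independent of $\pi$. We write $\xi_i$ for its $i$th row, and $\bar m=m+\lceil\log n\rceil$. The error of a predictor $f$ is
$$\operatorname{err}(f)=\tfrac1n\,\mathbb E_x\|f(x)-Px\|^2 .$$
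The zero predictor has error $1$.

### 3.1 Specialization as Routing

A *wiring* of depth $L\ge2$ is a directed graph with layers $V_0,\dots,V_L$ and edges only from each layer to the next. The layers $V_0$ and $V_L$ are the $n$ inputs and the $n$ outputs, and $H_l=|V_l|$. The wiring may depend on $n$ and $m$, but not on $\pi$ or $X$.

A *linear network* computes $W=W_L\cdots W_1$, with each $W_l$ supported on the edges. A *ReLU network* also has biases at all non-input vertices and rectifies its hidden neurons.

**Definition 3.1.** A *routing* of $\pi$ is a set of $n$ vertex-disjoint paths, the $j$th of which joins input $\pi(j)$ to output $j$.

A routing is a copy of the fully partitioned network, with one module for each sub-structure. A wiring with no routing of $\pi$ cannot specialize in this way, however it is trained.

## 4 Weight Decay in Linear and ReLU Networks

The *cost* of a network is $R=\sum_l\|W_l\|_F^2$. An *interpolant* fits the training set exactly. A *trained network* is either an interpolant of least cost or a global minimizer of the training squared error plus $\lambda R$, for any $\lambda>0$. In both cases it costs no more than any interpolant of the same type.

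Every linear interpolant yields a ReLU interpolant of equal cost. Add to each hidden neuron a constant which makes it positive on the training set, and cancel that constant with the next layer's biases. Unit weights on a routing therefore give an interpolant of cost $Ln$ in both models. A much cheaper network cannot generalize.

**Lemma 4.1.** *There is an absolute constant $C_1\ge2$ with the following property. For $0<\epsilon<1$, call a linear or ReLU network $\epsilon$-cheap if $R\le(\epsilon/C_1)^2n$. Every $\epsilon$-cheap network has error at least $1-\epsilon$. If it is linear, at least $(1-\epsilon)n$ singular values of $W-P$ are at least $3/4$.*

The proof is in Appendix A. To prove a lower bound for both models, it is now enough to construct one cheap linear interpolant.

## 5 The Limits of Sparse Wiring

We begin with the main result.

**Theorem 5.1.** *For every $L\ge2$ and $0<\epsilon<1$ there is $c>0$ such that the following holds for every wiring of depth $L$ with*
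$$H_1\le c\,n^2/\bar m^{20L}.$$
*With probability at least $1-\epsilon$ over $\pi$ and $X$, either $\pi$ has no routing, or every trained linear or ReLU network is $\epsilon$-cheap and so has error at least $1-\epsilon$.*

*Proof Sketch:* Choose a small random set of inputs. A typical path of the routing contains either a first-layer neuron of very large fan-in, or a vertex which the chosen inputs reach by many disjoint paths. Either can rebuild the required $m$ training values from unrelated features, so the first layer becomes nearly free. Rescaling spreads this saving over all layers. The difficulty is that the paths which supply different vertices overlap, while a neuron carries only one signal. We resolve this with a well-conditioned form of random linear network coding (Ho et al., 2006). Appendix B gives the proof.

One may take $c=\epsilon^{O(L)}2^{-O(L^2)}$. For polylogarithmic $m$, the bound therefore remains $n^{2-o(1)}$ at all depths $o(\sqrt{\log n})$. When the later layers are narrow, the dependence on $m$ can be sharpened.

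**Theorem 5.2.** *For every $L\ge2$ and $0<\epsilon<1$ there is $c>0$ such that the conclusion of Theorem 5.1 holds for every wiring of depth $L$ with*
$$H_1\cdots H_{L-1}\le c\,(n/\bar m)^L .$$

*Proof Sketch:* A counting argument shows that most paths contain a vertex which receives edges from many other paths. That vertex can rebuild its training values from theirs. Appendix C gives the proof.

## 6 Architectures which Attain the Bounds

The simplest task-agnostic architecture lists every possible module. It has a private path of length $L$ for each input-output pair, and so consists of $n$ spindly networks. The following recovery statement is of a standard kind, and we include it to show tightness. Proofs for this section are in Appendix D.

**Observation 6.1.** *For the private-path wiring and $m\ge3\log_2n$, with probability at least $1-2/n$ every least-cost linear or ReLU interpolant has error zero.*

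Together with Theorem 5.1 at $\epsilon=1/3$, this determines the size needed to specialize from few examples.

**Corollary 6.2.** *Fix $L\ge2$ and either model, and let $3\log_2n\le m\le n^{o(1)}$. Consider the wirings for which, with probability at least $1/2$, the permutation has a routing and some trained network has error at most $1/2$. The smallest has $n^{2-o(1)}$ hidden neurons.*

With more examples, smaller wirings suffice. Let $n$ and $d$ be powers of two with $d^L\le n$, and let $w=\log_2n$. The *butterfly wiring* is built as follows.

- For hidden layer $l$, divide the outputs into consecutive blocks of size $b_l=d^{L-l}$.
- Divide the inputs into consecutive blocks of size $a_l$, where $a_1=d$ and $a_l=n/b_l$ for $l\ge2$.
- Give each pair $(I,O)$ of an input block and an output block a module of $w$ neurons.
- Connect $(I,O)$ fully to $(I',O')$ in the next hidden layer when $I\subseteq I'$ and $O'\subseteq O$. Modules in the first hidden layer read $I$, and those in the last write to $O$.

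Thus $H_1=wn^2/d^L$, and every later hidden layer has width $wn$.

**Theorem 6.3.** *There is an absolute constant $C$ such that the following holds for the butterfly wiring with $L=2$ and $m\ge C(d+\log n)$. With probability $1-o(1)$ as $n\to\infty$, the permutation has a routing and every least-cost linear interpolant satisfies $W=P$.*

*Proof Sketch:* We construct a dual certificate, as in matrix completion (Candès & Recht, 2009). Half of the examples give an approximate certificate and the other half correct it, in the spirit of Gross (2011).

For $n\log_2n\le H\le n^2$, a hidden layer of at most $H$ neurons thus achieves exact recovery from $O(n\sqrt{\log n/H}+\log n)$ examples. By Theorem 5.2, specialization fails for every wiring of that size when $\bar m\le\sqrt c\,n/\sqrt H$.

**Theorem 6.4.** *For every $L\ge3$ and $0<\epsilon<1$ there is $C$ such that the following holds for the butterfly wiring with $m\ge Cd\log^3n$. With probability $1-o(1)$ as $n\to\infty$, the permutation has a routing and, for every least-cost linear interpolant, at most $\epsilon n$ singular values of $W-P$ exceed $\epsilon$.*

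*Proof Sketch:* The cost bound lets us approximate the wide first layer using $O(n)$ of its neurons. Few enough parameters remain for a union bound.

By Theorem 5.2 and Lemma 4.1, no wiring with these widths has this property for $\epsilon<1/2$ unless $\bar m=\Omega(d/\log n)$. For the recovery of most modes, the exponent of $\bar m$ in Theorem 5.1 must therefore grow linearly with $L$. Theorem 6.4 does not bound the remaining singular values, so it is not a bound on the test error.

## 7 Discussion

Jarvis et al. (2023) found that their modules specialize only when allocated correctly in advance. Sparsity and weight decay can remove the need to know the allocation. At fixed depth and with few examples, however, they need almost as many neurons as a list of all possible modules. In any much smaller wiring, the connections which allow it to route many permutations also allow it to memorize cheaply.

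Our lower bounds concern global minima, and an optimizer might stop at a better local one. They do not cover weight sharing, attention, skip connections, or wirings which compute a permutation without routing it. We have not optimized the constant $20$ in Theorem 5.1, and we do not know whether it can be replaced by $1$.

## A Cheap Networks and Random Training Sets

We use two standard results (Vershynin, 2018). Their constants $c,C>0$ are absolute.

- **Sudakov's inequality.** The image of the unit ball under a matrix $M$ is covered by at most $\exp(C\|M\|_F^2/\delta^2)$ balls of radius $\delta$.
- **The Hanson–Wright inequality.** Let $z$ have independent, centred, unit-variance coordinates with $\mathbb Ee^{tz_i}\le e^{t^2/2}$ for all $t$. If $\Pi$ is an orthogonal projection of rank $k$, then $\big|\|\Pi z\|^2-k\big|\le k/4$ with probability at least $1-2e^{-ck}$.

### A.1 Proof of Lemma 4.1

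Put $\delta^2=\epsilon/C_1$, so that $R\le\delta^4n$. Biases and ReLUs do not increase distances. Layer $l$ therefore maps any ball of radius $r$ into at most $\exp(C\|W_l\|_F^2/\delta^2)$ balls of radius $\delta r$. The inputs lie in a ball of radius $\sqrt n$. So all outputs lie within $\delta^L\sqrt n\le\delta^2\sqrt n$ of a set $\mathcal C$ with $\log|\mathcal C|\le C\delta^2n$.

Every vector $z$ satisfies $\mathbb E\exp(\langle z,y\rangle-\|z\|^2/2)\le1$. By Jensen's inequality,
$$\mathbb E\min_{z\in\mathcal C}\|y-z\|^2=n-2\,\mathbb E\max_{z\in\mathcal C}\big(\langle z,y\rangle-\|z\|^2/2\big)\ge n-2\log|\mathcal C| .$$
Take $C_1=4C+2$. The triangle inequality in $L^2$ gives
$$\sqrt{\operatorname{err}}\ge\sqrt{1-2C\delta^2}-\delta^2\ge1-\epsilon/2,$$
which proves the first claim.

Each $W_l$ has at most $4\|W_l\|_F^2$ singular values above $1/2$. By Weyl's product inequality, $W$ has at most $4R\le\epsilon n$ singular values above $2^{-L}\le1/4$. Since $P$ is orthogonal, the second claim follows. ∎

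### A.2 Rebuilding a Feature on the Training Set

Write $\operatorname{rk}_1(F)$ for the number of singular values of $F$ which are at least $1$. A list of vectors is identified with the matrix which has them as rows.

**Lemma A.1.** *There is an integer $C_0\ge4$ such that each of the following holds with probability at least $1-n^{-3}$.*

1. *If $F$ is a fixed matrix with $n$ columns and $\operatorname{rk}_1(F)\ge k\ge C_0\bar m$, then every row vector in $\{-1,1\}^m$ equals $a^TFX$ for some $a$ with $\|a\|^2\le4m/k$.*
2. *If $J$ is a fixed set of rows and $m\ge C_0(|J|+\log n)$, then all $|J|$ singular values of $X_J$ lie in $[\sqrt m/2,2\sqrt m]$.*

**Proof.** We may take $k$ to be an integer. Let the columns of $V$ be the top $k$ right singular vectors of $F$, so that $F^TF\succeq VV^T$. Apply Hanson–Wright to $Xu$ for each $u$ in a $1/4$-net of the unit sphere of size at most $9^m$. This gives $\|X^TVV^TX-kI\|\le k/2$, except with probability $2\cdot9^me^{-ck}\le n^{-3}$. All $m$ singular values of $FX$ are then at least $\sqrt k/2$, which proves the first part. The same net argument applied to $X_J^T$ proves the second. ∎

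## B Proof of Theorem 5.1

We may assume that some permutation has a routing, so $H_1\ge n$. Set
$$K_0=384\,C_0L\,32^{2L}\,\bar m,\qquad K=LK_0,\qquad \gamma=\epsilon\left(\frac{\epsilon^2}{5LC_1^2K^6}\right)^{L}.$$
Since $19L+1\le20L$, a suitable $c=\epsilon^{O(L)}2^{-O(L^2)}$ ensures
$$n\le H_1\le\gamma^3n^2/K^{L+1}.\tag{1}$$
In particular, $n^{-2}\le\epsilon/2$.

### B.1 A Few Inputs Supply Most Paths

Call a first-layer neuron *broad* if it has at least $K/\gamma$ in-neighbours. Let $\mathcal G$ be the wiring with the broad neurons deleted.

For $Z\subseteq V_0$ and a non-input vertex $v$ of $\mathcal G$, let $\operatorname{fan}_Z(v)$ be the largest number of paths in $\mathcal G$ from $Z$ to $v$ which pairwise share only $v$. Call $v$ *rich* if $\operatorname{fan}_Z(v)\ge K$. Call an input-output pair *exposed* if it is joined by a path in $\mathcal G$ with no rich vertex.

**Lemma B.1.** *There is a set $Z$ for which at most $2\gamma n^2$ pairs are exposed and at most $2\gamma n$ first-layer neurons of $\mathcal G$ are adjacent to $Z$.*

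**Proof.** Let $A_Z(v)$ be the set of $z\in Z$ joined to $v$ by a path in $\mathcal G$ whose non-input vertices all have $\operatorname{fan}_Z\le K$. We claim that $|A_Z(v)|\le K^l$ for $v\in V_l$.

This is clear for $l=0$. If $l\ge1$ and $A_Z(v)$ is nonempty, then $\operatorname{fan}_Z(v)\le K$. By Menger's theorem, some set $T$ of at most $K$ vertices in earlier layers meets every path from $Z$ to $v$. Hence $A_Z(v)\subseteq\bigcup_{t\in T}A_Z(t)$, and the claim follows by induction.

We now use an exchange argument in the style of Gärtner & Welzl (2001). Put each input in $Z$ independently with probability $p=K^L/(\gamma n)$, which is at most $1$ by (1). Adding one input raises each fan by at most one. So if $(i,j)$ is exposed, then $i\in A_{Z\cup\{i\}}(j)$. For every output $j$,
$$\sum_i\Pr[(i,j)\text{ is exposed}]\le\sum_i\frac{\Pr[i\in A_Z(j)]}{p}\le\frac{K^L}{p}=\gamma n .$$
The expected number of first-layer neurons of $\mathcal G$ adjacent to $Z$ is at most $H_1pK/\gamma\le\gamma n$. Divide the two counts in the lemma by $\gamma n^2$ and $\gamma n$. Their sum has expectation at most $2$, so it is at most $2$ for some $Z$. ∎

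### B.2 Sharing Neurons between Supply Paths

The next lemma is the directional height bound of Indyk et al. (2019, Lemma 4.1). We include its short proof.

**Lemma B.2.** *Every finite family $\mathcal F$ of vectors has a subfamily $B$ of size at most $K$, its core, with the following property. If a subspace $U$ has dimension less than $K$ and every $b\in B$ is within $\eta$ of $U$, then every $z\in\mathcal F$ is within $2K\eta$ of $U$.*

**Proof.** Choose $B$ to maximize volume among subfamilies of size $\min(K,\operatorname{rank}\mathcal F)$. Let $h_b$ be the distance from $b$ to the span of $B\setminus\{b\}$. Write $z=\sum_bc_bb+z^\perp$ with $z^\perp$ orthogonal to $B$. Maximality gives $c_b^2h_b^2+\|z^\perp\|^2\le h_b^2$ for each $b$. In particular $|c_b|\le1$, so it remains to show $\|z^\perp\|\le K\eta$.

If $|B|<K$, then $z^\perp=0$. Otherwise the projections of $B$ onto $U$ are dependent, so some combination $\sum_ba_bb$ with $\max_b|a_b|=1$ is orthogonal to $U$. Its norm is at most $K\eta$. Hence $\|z^\perp\|\le\min_bh_b\le K\eta$. ∎

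A *mixture* of $\mathcal F$ is the vector $2K^2\sum_{b\in B}\pm b$, with independent uniform signs. Its squared coefficients sum to at most $4K^5$. The distribution of a mixture does not depend on which member of $\mathcal F$ we wish to transmit, so one mixture can serve many paths.

**Lemma B.3.** *Let $r\le K$, and let $z_u\in\mathcal F_u$, for $u=1,\dots,r$, satisfy $\operatorname{rk}_1(z_1,\dots,z_r)\ge s\ge32$. Independent mixtures $f_u$ of the families $\mathcal F_u$ satisfy $\operatorname{rk}_1(f_1,\dots,f_r)\ge s/32$ with probability at least $1-\exp(-s^2/(128K))$.*

**Proof.** Put $g_u=f_u/\sqrt K$. We first show that every fixed subspace $U$ satisfies
$$\sum_u\Pr[\operatorname{dist}(g_u,U)\ge1]\ge(s-\dim U)/2.\tag{2}$$
We may assume $\dim U<s\le K$. Let $J=\{u:\operatorname{dist}(z_u,U)\ge K^{-1/2}\}$. Projecting the other $z_u$ onto $U$ changes their matrix by less than $1$ in Frobenius norm, and leaves rank at most $|J|+\dim U$. So $|J|\ge s-\dim U$.

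For $u\in J$, Lemma B.2 gives a core vector at distance at least $1/(2K^{3/2})$ from $U$. Whatever the other signs are, one of its two signs puts $g_u$ at distance at least $1$ from $U$. This proves (2).

Let $\Sigma=\sum_ug_ug_u^T$, $\Sigma_u=\Sigma-g_ug_u^T$ and $\psi(t)=t/(1+t)$. The Sherman–Morrison formula gives the usual leave-one-out identity for ridge leverage scores:
$$\rho:=\operatorname{tr}\big[\Sigma(I+\Sigma)^{-1}\big]=\sum_u\psi\big(g_u^T(I+\Sigma_u)^{-1}g_u\big).$$
Let $U$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $1$. Then $\dim U\le2\rho$, and
$$(I+\Sigma_u)^{-1}\succeq(I+\Sigma)^{-1}\succeq\tfrac12\Pi_{U^\perp}.$$
As $g_u$ is independent of $\Sigma_u$, replacing it in the $u$th summand by a fresh copy $g'_u$ preserves the expectation. This copy is independent of $U$. Using (2) and $\psi(1/2)=1/3$,
$$\mathbb E\rho\ge\sum_u\mathbb E\,\psi\big(\tfrac12\operatorname{dist}(g'_u,U)^2\big)\ge\frac{s-\mathbb E\dim U}{6}\ge\frac{s-2\,\mathbb E\rho}{6}.$$
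Hence $\mathbb E\rho\ge s/8$.

By eigenvalue interlacing, adding $g_ug_u^T$ to $\Sigma_u$ raises $\rho$ by an amount in $[0,1]$. McDiarmid's inequality therefore gives $\rho\ge s/16$ with the stated probability. There are at most $K$ nonzero eigenvalues, so those below $1/K$ contribute at most $1$ to $\rho$. At least $s/16-1\ge s/32$ eigenvalues of $K\Sigma=\sum_uf_uf_u^T$ are thus at least $1$. ∎

### B.3 The Cheap Interpolant

Fix $Z$ as in Lemma B.1. By Markov's inequality, with probability at least $1-\epsilon/2$ at most $4\gamma n/\epsilon$ of the pairs $(\pi(j),j)$ are exposed. Fix such a $\pi$ which has a routing, and fix one routing. Steps 1 to 3 do not depend on $X$.

**Step 1: reserved vertices.** Choose a *head* on each routing path. It is the broad neuron if the path has one, and otherwise a rich vertex if the path has one. In the remaining case the pair is exposed, and the head is the input.

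Call a vertex *reserved* if it is an input, or lies on a routing path at or after the head. Give each reserved vertex on the $j$th path the *signal* $e_{\pi(j)}\in\mathbb R^n$. Reserved vertices in one layer have distinct signals, and all outputs are reserved. Each vertex after a head copies its predecessor with weight $1$.

**Step 2: bundles.** For each rich head $v$, take $K$ paths in $\mathcal G$ from $Z$ which share only $v$. Shorten each so that it starts at its last reserved vertex before $v$. At least $K/L=K_0$ of them start in the same layer. Keep $K_0$ of these as the *bundle* of $v$.

Interior vertices of bundle paths are *relays*. No relay is reserved, and each layer has at most $nK_0$ relays. Different bundles may share relays.

**Step 3: relay weights.** Proceed one layer at a time. Give each relay, as its signal, an independent mixture of the signals of its reserved and relay in-neighbours. Use the coefficients of the mixture as its incoming weights.

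Each bundle starts with $K_0$ distinct standard basis vectors. We maintain that its signals have $\operatorname{rk}_1\ge K_0/32^t$ after $t$ layers of relays. By Lemma B.3, one step fails for a given bundle with probability at most
$$\exp\left(-\frac{K_0^2}{128K\,32^{2L}}\right)\le n^{-3}.$$
There are at most $n$ bundles, so some choice of signs in the current layer works for all of them. Fix that choice and continue. In the end, the signals entering each rich head have $\operatorname{rk}_1\ge K_0/32^L\ge C_0\bar m$.

**Step 4: head weights.** Now draw $X$. For a non-input head on the $j$th path, let $F$ be the matrix of its incoming signals. By Lemma A.1, with probability at least $1-n^{-2}$ every such head has weights $a$ with $a^TFX=\xi_{\pi(j)}$. Here $\|a\|^2\le1$ for a rich head, and $\|a\|^2\le4m\gamma/K\le\gamma$ for a broad head. Set all remaining weights to zero.

By induction over the layers, a reserved vertex or relay with signal $f$ takes the values $f^TX$ on the training set. The network therefore interpolates.

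**Step 5: cost.** Each layer costs at most $n+4K^5\cdot nK_0\le5K^6n$. In the first layer, every relay and every rich head belongs to $\mathcal G$ and is adjacent to $Z$. Adding their cost to that of the exposed paths and the broad heads gives
$$\|W_1\|_F^2\le8K^5\gamma n+\frac{4\gamma n}{\epsilon}+\gamma n\le5K^6n\,\frac{\gamma}{\epsilon}.$$
Multiply the layers by positive scalars with product one so that their norms are equal. This preserves the mapping, and the cost becomes
$$L\Big(\prod_l\|W_l\|_F^2\Big)^{1/L}\le5LK^6n\,(\gamma/\epsilon)^{1/L}=(\epsilon/C_1)^2n .$$
By Section 4, every trained network in either model is $\epsilon$-cheap. The excluded events have total probability at most $\epsilon/2+n^{-2}\le\epsilon$. ∎

## C Proof of Theorem 5.2

We may again assume $H_l\ge n$ for all $l$. The hypothesis then gives $n\ge1/c$, so $n$ is as large as we need. Put
$$\delta=\frac{\epsilon^2}{2LC_1^2},\qquad K=\lceil C_0\bar m/\delta^L\rceil,\qquad s=\lceil\delta n\rceil .$$
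Call a vertex of a routing *crowded* if at least $K$ of its in-neighbours lie on the routing. Call a path *quiet* if it has no crowded vertex.

**Few paths are quiet.** A system of $s$ quiet paths is determined by its vertex sets $S_l\subseteq V_l$, for $1\le l\le L$, and by the predecessor of each vertex. With $S_0=V_0$, each vertex of $S_l$ has fewer than $K$ in-neighbours in $S_{l-1}$. So there are at most $\prod_{l=1}^L(eH_lK/s)^s$ such systems.

Each system prescribes $s$ values of $\pi$, an event of probability $(n-s)!/n!\le(e/n)^s$. For small enough $c$, the probability that some routing of $\pi$ has $s$ quiet paths is at most
$$\Big[e\Big(\frac{eK}{\delta n}\Big)^LH_1\cdots H_{L-1}\Big]^s\le e^{-s}.$$
Outside this event, fix a routing if there is one. It has fewer than $\delta n$ quiet paths. Give them unit weights.

**The other paths are cheap.** On each remaining path choose a crowded vertex, and let $t$ be its layer. We make the path carry its feature, on the training set, with amplitude $\delta^{l/2}$ in layers $l<t$ and amplitude $\delta^{(l-L)/2}$ in layers $l\ge t$. Both ends have amplitude one. Each of the other $L-1$ non-input vertices needs only the weight $\sqrt\delta$ from its predecessor.

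The chosen vertex sees $K$ distinct features, each with amplitude at least $\delta^{(t-1)/2}$. By Lemma A.1, with probability at least $1-n^{-2}$ every chosen vertex obtains its required values at cost at most
$$\frac{4m}{K}\cdot\frac{\delta^{t-L}}{\delta^{t-1}}\le\delta .$$
The resulting interpolant costs at most $2L\delta n=(\epsilon/C_1)^2n$. The excluded events have probability at most $e^{-\delta n}+n^{-2}\le\epsilon$. ∎

## D Proofs of the Upper Bounds

### D.1 Proof of Observation 6.1

Except with probability $n(n+1)2^{-m}\le2/n$, no row of $X$ is constant and no two rows agree up to sign.

The path from $i$ to $j$ computes a function of one bit, which is $a_{ji}x_i$ plus a constant. The product of its absolute weights is at least $|a_{ji}|$, so the path costs at least $L|a_{ji}|^{2/L}$. For any two training examples $x,x'$ with $x_{\pi(j)}=1$ and $x'_{\pi(j)}=-1$, interpolation gives
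$$\sum_ia_{ji}(x_i-x'_i)=2.\tag{3}$$
Hence $\sum_i|a_{ji}|\ge1$, and the paths into $j$ cost at least $L(\sum_i|a_{ji}|)^{2/L}\ge L$.

The routing costs $Ln$, so a least-cost interpolant has $\sum_i|a_{ji}|=1$ for every $j$. Then (3), applied to all such pairs $x,x'$, forces $\xi_i=\pm\xi_{\pi(j)}$ whenever $a_{ji}\ne0$. Thus $a_{j,\pi(j)}=1$ and the other coefficients vanish. By interpolation, so does the constant. ∎

### D.2 Routing in the Butterfly

Each pair $(\pi(j),j)$ is joined by a unique chain of modules, and module $(I,O)$ must carry $|I\cap\pi(O)|$ pairs. Since $a_lb_l\le n$, this load reaches $w$ with probability at most $\binom{b_l}{w}(a_l/n)^w\le1/w!$. There are at most $Ln^2$ modules, and $Ln^2/w!\to0$. So a routing exists with probability $1-o(1)$. Below we fix a permutation which has a routing. Every least-cost interpolant then has $R\le Ln$.

### D.3 Proof of Theorem 6.3

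**The certificate.** Split the examples into two halves, writing $X=(X',X'')$ and $\xi_i=(\xi'_i,\xi''_i)$. Fix an output block $O$ and let $T=\pi(O)$. By Lemma A.1, except with probability $2n^{-2}$, the matrices $X'_T$ and $X''_{T\cup I}$, for all input blocks $I$, have full row rank with singular values in $[\sqrt m/4,2\sqrt m]$. Condition on such values of $X'_T$ and $X''$.

For $j\in O$, let $\alpha_j$ be the shortest vector with $\langle\alpha_j,\xi'_k\rangle=P_{jk}$ for all $k\in T$. For an input block $I$ and $i\in I\setminus T$, let $\nu_i$ be the shortest vector with $\langle\nu_i,\xi''_k\rangle=\mathbf 1[k=i]$ for all $k\in T\cup I$. Let $I(j)$ be the block containing $\pi(j)$, and define
$$\lambda_j=\Big(\alpha_j,\;-\sum_{i\in I(j)\setminus T}\langle\alpha_j,\xi'_i\rangle\,\nu_i\Big),\qquad G_{ji}=\langle\lambda_j,\xi_i\rangle .$$
Then $G_{ji}=P_{ji}$ for $i\in T\cup I(j)$. The submatrix $G_{O,I}$ is therefore the direct sum of a permutation matrix on the columns $I\cap T$ and a matrix $E$ on the rows $\{j\in O:I(j)\ne I\}$ and columns $I\setminus T$.

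For unit vectors $u,v$ on the rows and columns of $E$, put $z=\sum_kv_k\xi''_k$ and $\beta_J=\sum_{j:I(j)=J}u_j\alpha_j$. Then
$$u^TEv=\sum_{k\in I\setminus T}v_k\Big\langle\sum_{J\ne I}\beta_J,\;\xi'_k\Big\rangle-\sum_{J\ne I}\;\sum_{i\in J\setminus T}\langle\nu_i,z\rangle\langle\beta_J,\xi'_i\rangle .$$
This is a linear form in the independent signs of the rows $\xi'_i$, $i\notin T$. The singular value bounds give
$$\Big\|\sum_J\beta_J\Big\|^2\le\frac{16}m,\qquad\sum_J\|\beta_J\|^2\le\frac{16}m,\qquad\sum_{i\in J\setminus T}\langle\nu_i,z\rangle^2\le\frac{16}m\|z\|^2\le64 .$$
So its squared coefficients sum to at most $1040/m$. Hoeffding's inequality and $1/4$-nets for $u$ and $v$ give $\|E\|\le1/2$, except with probability $2\cdot9^{2d}e^{-cm}$. For large $C$, this holds for all pairs $(O,I)$ with probability $1-o(1)$.

**Uniqueness.** Write a least-cost interpolant as $W=\sum_hp_hq_h^T$, where $p_h$ and $q_h$ are the outgoing and incoming weights of hidden neuron $h$. Since $WX=PX$, we have $\langle G,W\rangle=\langle G,P\rangle=n$. Every $G_{O,I}$ has norm at most $1$, so
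$$n=\sum_hp_h^TGq_h\le\sum_h\|p_h\|\|q_h\|\le R/2\le n .$$
Equality holds throughout. As $\|E\|<1$, every neuron of a module $(I,O)$ with $p_h\ne0$ has $q_h$ supported on $\pi(O)$. The rows of $W$ in $O$ are thus supported on $\pi(O)$. The rows of $X_{\pi(O)}$ are linearly independent, so $W=P$. ∎

### D.4 Proof of Theorem 6.4

Constants here depend only on $L$ and $\epsilon$, and $n$ is large. Put $A=(4L^2/\epsilon)^{L/2}$ and $\tau=\epsilon^3/(256A^2)$. Define a Euclidean norm by
$$\|M\|_X^2=\|M\|_F^2+\|MX\|_F^2/m .$$
By Lemma A.1 we may assume $\|X_I\|\le2\sqrt m$ for every first-layer input block $I$. Write a least-cost interpolant as $W=BS$, where $S=W_2W_1$ and $B=W_L\cdots W_3$.

**Approximation from a small family.** We use Maurey's sampling argument (Vershynin, 2018). We have $S=\sum_hp_hq_h^T$, summed over first-layer neurons, and $\mu=\sum_h\|p_h\|\|q_h\|\le Ln/2$. Each normalized term $p_hq_h^T/(\|p_h\|\|q_h\|)$ has squared $X$-norm at most $5$.

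Sample $N=\lceil2L^2n/\tau\rceil$ normalized terms independently, with probabilities $\|p_h\|\|q_h\|/\mu$. Let $\hat S$ be $\mu$ times their average. Then $\mathbb E\|S-\hat S\|_X^2\le5\mu^2/N\le\tau n$. Fix an outcome with $\|S-\hat S\|_X^2\le\tau n$.

Round $\mu$, the sampled unit vectors and the entries of $W_3,\dots,W_L$ towards zero, to multiples of $n^{-C'}$. This gives matrices $\tilde S$ and $\tilde B$. All widths and weight norms are polynomial in $n$, and $\|M\|_X^2\le(n+1)\|M\|_F^2$. For a large enough constant $C'$, therefore,
$$\|W-\tilde B\tilde S-\tilde B(S-\hat S)\|_X\le1.\tag{4}$$
Each sampled term is specified by a neuron and $d+dw$ coordinates. Each of $W_3,\dots,W_L$ has at most $ndw^2$ edges. Hence $(\tilde B,\tilde S)$ lies in a family of size $\exp(O(nd\log^3n))$ which does not depend on $X$.

Each rounded layer has at most $\epsilon n/(4L)$ singular values above $(4L^2/\epsilon)^{1/2}$. So $\tilde B$ has at most $\epsilon n/4$ singular values above $A$. Let $Q$ project away from the corresponding left singular vectors, and put
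$$M=Q(\tilde B\tilde S-P),\qquad D=Q(W-\tilde B\tilde S).$$
By (4), $\|D\|_X^2\le(A\sqrt{\tau n}+1)^2\le\epsilon^3n/64$. Interpolation gives $MX=-DX$, so
$$\|MX\|_F^2/m\le\epsilon^3n/64.\tag{5}$$

**Union bound.** The matrix $M$ depends only on $(\tilde B,\tilde S)$ and $P$. Suppose that a fixed $M$ has $k=\lceil\epsilon n/4\rceil$ singular values of size at least $\epsilon/2$, with right singular vectors $V$. Hanson–Wright, applied to all $nm$ entries of $X$, gives $\|V^TX\|_F^2\ge km/2$ except with probability $2e^{-ckm}$. In that case $\|MX\|_F^2/m\ge\epsilon^3n/32$, which contradicts (5).

For $m\ge Cd\log^3n$, a union bound excludes every such $M$ in the family with probability $1-o(1)$. So the matrix $M$ of every least-cost interpolant has at most $\epsilon n/4$ singular values of size at least $\epsilon/2$.

Finally, $W-P=(I-Q)(W-P)+M+D$. The first term has rank at most $\epsilon n/4$, and $D$ has at most $\epsilon n/16$ singular values of size at least $\epsilon/2$. By Weyl's inequality, fewer than $\epsilon n$ singular values of $W-P$ exceed $\epsilon$. ∎
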